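\documentclass[authoryear,preprint,3p,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\U}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\Ai}{\operatorname{Ai}}

\begin{document}
\begin{frontmatter}
\title{What the increasing odds rate constraint gains over the empirical distribution function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The increasing odds rate (IOR) constraint has been proposed as a way of improving upon the empirical distribution function, on the basis of numerical evidence. We determine what it achieves in terms of pointwise mean squared error. First, we obtain the exact $n^{-4/3}$ term of the error of the IOR estimator, and of the estimators of Grenander and of Marshall and Proschan. The constants are moments of Chernoff's distribution, and the formula identifies the quantiles at which each estimator wins. In particular, the least concave majorant is asymptotically worse than the empirical distribution function at every point of strict curvature. Next, we show that no estimator dominates the empirical one over the IOR class. Nevertheless, we construct an estimator, free of tuning parameters, which loses at most $C/n^2$ for every sample size, point and IOR distribution, and which gains order $n^{-4/3}$ at almost every point of every IOR distribution. This order is optimal, and the two properties are incompatible without a shape constraint.
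\end{abstract}

\begin{keyword}
admissibility\sep Chernoff's distribution\sep deficiency\sep Grenander estimator\sep hazard rate\sep odds
\end{keyword}
\end{frontmatter}

\section{Introduction}
A shape restriction on a cumulative distribution function (CDF) $F$ is usually imposed in the hope of estimating $F$ more accurately than the empirical CDF $\F_n$ does. The classic examples are the estimator of a concave CDF of \cite{grenander} and the estimator of an \textit{increasing hazard rate} (IHR) distribution of \cite{mp}. In the concave case, this hope is encouraged by the inequality of \cite{marshall}, according to which the constrained estimator is never farther from $F$ than $\F_n$ in the uniform norm. On the other hand, under strict curvature, both estimators are $\sqrt n$-equivalent to $\F_n$, which is already asymptotically minimax \citep{kw,millar,wang86}. Therefore, first-order theory does not tell us whether $F(x)$ is better estimated with or without the constraint.

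This question is central to the work of \cite{lao}, who estimate $F$ within the \textit{increasing odds rate} (IOR) family. This family contains the IHR one, as well as many heavy-tailed and bathtub models \citep{odds}. They prove that their estimator $\widetilde\F_n$ is consistent, and find by simulation that its mean squared error (MSE) is often, but not always, smaller than that of $\F_n$. They also ask whether the improvement comes from shape or from smoothness.

The closest available results concern the distance between an estimator and its concave majorant. At a fixed point this is of order $n^{-2/3}$, and its limit distribution, its moments and its $L_p$ and uniform norms have been studied by \cite{wang94}, \cite{kl06,kl08}, \cite{dl} and \cite{lm}. These results do not compare the MSEs. The comparison involves the covariance between this distance and $\F_n(x)$, for which they only give the bound $O(n^{-7/6})$, larger than the squared distance itself. Comparisons at the order $n^{-4/3}$ are well known for kernel estimators \citep{azzalini,reiss,falk}, and a second-order minimax theory is due to \cite{gl}, but these rely on smoothness assumptions. To our knowledge, even the sign of the difference has not been determined for any of the constrained estimators above.

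In this paper we settle the comparison. Section 2 introduces the three estimators in a common form. In Section 3 we prove that, under strict curvature,
$$
\MSE(\widetilde\F_n(x))-\MSE(\F_n(x))=\sigma^2\Big\{\frac8{21}\E V^4-4(\E V^2)^2\rho(2-\rho)\Big\}n^{-4/3}+o(n^{-4/3}),
$$
where $V$ has Chernoff's distribution and $\sigma,\rho$ are explicit functions of $F$ and $x$. For Grenander's estimator $\rho=0$, so, in spite of Marshall's inequality, it wastes a number of observations of order $n^{2/3}$. The IHR and IOR estimators turn out to contain a bias correction, of relative size $\rho$. In standard models this makes them better than $\F_n$ at most quantiles, but never at all of them.

In Section 4 we consider what can be guaranteed over the whole IOR class, with no further assumption. We show that $\F_n(x)$ is admissible, so some loss is unavoidable. We then construct an estimator whose loss is at most $C/n^2$, for an absolute constant $C$, and whose gain is of order $n^{-4/3}$ at almost every point, for every IOR distribution. Finally, we prove that this order is optimal, and that such a guarantee cannot be obtained without a shape constraint.

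\section{The IOR property and the isotonic estimators}
Monotonicity is always understood in the weak sense. GCM and LCM stand for greatest convex minorant and least concave majorant, $\|\cdot\|_m$ is the $L_m$ norm of a random variable, and $C$ is a constant which may change from line to line. We observe a random sample $X_1,\ldots,X_n$ from a CDF $F$ with density $f$, and we write $S=1-F$ and $\Sn=1-\F_n$. For $\gamma\in\{0,1,2\}$, let
$$\lambda=f/S^\gamma\quad\text{on }\{S>0\}.$$
This is the density for $\gamma=0$, the hazard rate for $\gamma=1$ and the odds rate for $\gamma=2$. Requiring that $\lambda$ be increasing gives three nested families, the largest of which is the IOR family.

For lifetime data, the corresponding estimators are obtained from the generalized total time on test transform \citep{bvz}. Let $Z_n(y)=\int_0^y\Sn^\gamma(t)\,dt$, fix $\iota\in\{0,1\}$, and let $Q_n$ be the GCM of the polygon which joins the origin and the points $(Z_n(X_{(k)}),\frac{k-\iota}n)$, $k=1,\ldots,n$. Denote by $\widetilde\lambda_n(y)$ the right derivative of $Q_n$ at $Z_n(y)$, and set
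$$
\widetilde\F_n(x)=G\Big(\int_0^x\widetilde\lambda_n(y)\,dy\Big),\qquad\text{where }G^{-1}(u)=\int_0^u(1-s)^{-\gamma}ds,
$$
for $x<X_{(n)}$, and $\widetilde\F_n(x)=1$ otherwise. For $\gamma=2$, $\iota=0$, this is the IOR estimator of \cite{lao}. For $\gamma=\iota=1$, it is the estimator of \cite{mp}. For $\gamma=0$, $\iota=1$, it is the GCM of $\F_n$, that is, the mirror image of Grenander's estimator.

Given a point $x$, we write $p=F(x)$, $q=1-p$ and $N=n\F_n(x)$. Any estimator of $p$ can be expressed as $\widehat p=(N-g)/n$, and we measure its performance by
\begin{equation}\label{excess}
\Delta_n(\widehat p)=n^2\{\MSE(\widehat p)-\MSE(\F_n(x))\}=\E g^2-2\Cov(N,g).
\end{equation}
Negative values indicate an improvement. When $\Delta_n=o(n)$, the ratio $\Delta_n/(pq)$ is asymptotically the number of observations lost by using $\widehat p$, namely, its \textit{deficiency} \citep{hl70}.

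Our main tool is the fact that a local statistic has a small covariance with $N$. For an interval $I$, let $\Omega(I)$ be the supremum of $|\#\{i:X_i\in J\}-nP(X_1\in J)|$ over the subintervals $J$ of $I$.

\begin{lemma}\label{local}
Let $k=nP(X_1\in I)$, and let $N^-$ and $N^+$ count the observations in $I\cap(-\infty,x]$ and in $I\cap(x,\infty)$.
\begin{enumerate}
\item $\|\Omega(I)\|_m\le C_m\sqrt{1+k}$ for every $m\geq1$.
\item Let $g$ be a square integrable function of the observations that fall in $I$, and let $\pi=P(X_1\le x\mid X_1\notin I)$, with $\pi=0$ if $k=n$. Then
$$\Cov(N,g)=\Cov\big((1-\pi)N^--\pi N^+,g\big),\qquad|\Cov(N,g)|\le\sqrt k\,\|g\|_2.$$
\end{enumerate}
\end{lemma}
\begin{proof}
For part 1), apply the Dvoretzky--Kiefer--Wolfowitz inequality conditionally on $N^-+N^+$, and Rosenthal's inequality to $N^-+N^+$. For part 2), the conditional mean of $N$, given the observations in $I$, is $N^-+\pi(n-N^--N^+)$, and the variance of this variable is at most $k$.
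\end{proof}

We will also use the local form of Donsker's theorem. If $k\to\infty$ and $k/n\to0$, the centred counting process on $I$, divided by $\sqrt k$ and indexed by its expected count divided by $k$, converges to a Brownian motion. Disjoint intervals give independent limits. By part 1), moments converge as well.

\section{The MSE of the isotonic estimators}
In this section the support of $F$ has left endpoint 0, $\lambda$ is increasing and $0<p<1$. Let $\ell=\log\lambda\circ F^{-1}$. We assume the following.
\begin{itemize}
\item[(A)] The function $\ell$ is differentiable at $p$, and there are $\epsilon>0$ and $p_1\in(p,1)$ such that $\ell(v)-\ell(u)\ge\epsilon(v-u)$ for $0<u<v\le p_1$.
\item[(B)] $\E X_1^\beta<\infty$ for some $\beta>7/6$.
\end{itemize}
Condition (B) holds automatically for $\gamma\le1$, since IHR distributions have all moments. Being monotone, $\ell$ is differentiable almost everywhere, so we may define
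$$
\sigma(u)=\Big(\frac2{\ell'(u)}\Big)^{1/3},\qquad\rho=\rho(p)=\frac{\gamma q^\gamma}{\sigma(p)}\int_0^p\frac{\sigma(u)}{(1-u)^{\gamma+1}}\,du.
$$

\subsection{A Brownian identity}
Let $W$ be a two-sided standard Brownian motion with $W(0)=0$. Let $V$ be the location of the maximum of $W(t)-t^2$, and let $\zeta$ be the value at 0 of the LCM of this process. We set
$$
\mu=2\E V^2\approx0.5271,\qquad\kappa=\frac8{21}\E V^4\approx0.0751,
$$
where the numerical values are derived from \cite{gw}. The first identity in the next lemma appears in \citet[Remark 2.7]{g11}. The second one determines the sign of our comparison.

\begin{lemma}\label{brown}
We have $\E\zeta=\mu$. Moreover, the limit $b=\lim_{T\to\infty}\E[W(T)\zeta]$ exists, and $\E\zeta^2-2b=\kappa$.
\end{lemma}
\begin{proof}
Since $\zeta$ is an increasing functional of $W$, the Cameron--Martin formula shows that $\E[W(T)\zeta]$ increases with $T$. Hence $b$ exists, and the computation below shows that it is finite.

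Let $h(s)=\max_t\{W(t)-(t-s)^2\}$, let $V(s)$ be the largest maximiser, and put $U(s)=V(s)-s$. Let $e(t)-t^2$ be the LCM of $W(t)-t^2$. The variables $h(s)-W(s)$, $U(s)$ and $e(s)-W(s)$ are obtained from $h(0)$, $V$ and $\zeta$ by replacing $W$ with $W(s+\cdot)-W(s)$, and they have all moments. In particular, by symmetry,
\begin{equation}\label{esq}
\E e(t)^2-t=\E\zeta^2-2\E[W(t)\zeta]\longrightarrow\E\zeta^2-2b,\qquad t\to\infty.
\end{equation}

\textit{Step 1: a pathwise identity.} The function $h$ is locally Lipschitz, with $h'=2U$ almost everywhere. If $(s,t)$ lies on the completed graph of the increasing function $V(\cdot)$ and $u=t-s$, then $e(t)=h(s)+u^2$. Along this curve, $dt=ds+du$ and $dh=2u\,ds$. Integrating the terms in $du$ by parts, we obtain
$$
\int_{V(0)}^{V(A)}e^2\,dt=\int_0^A\Big(h^2-2hU^2-\frac{U^4}3\Big)ds+\Big[h^2U+\frac23hU^3+\frac{U^5}5\Big]_0^A.
$$
Between $A$ and $V(A)$ we have $W(t)\le e(t)\le h(A)+U(A)^2$. Thus, in the difference between the bracket at $A$ and $\int_A^{V(A)}e^2dt$, the terms in $W(A)^2$ cancel, and the rest has mean $O(\sqrt A)$. Writing $\Phi(s)=\E h(s)^2$, we get
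\begin{equation}\label{path}
\int_0^A\E e^2\,dt=\int_0^A\Phi\,ds-2\int_0^A\E[hU^2]\,ds-\frac A3\E V^4+O(\sqrt A).
\end{equation}
The same argument for $\int e\,dt$ produces the integrand $h-U^2$, so that $\E\zeta=\E h(0)-\E V^2$.

\textit{Step 2: scaling.} The variable $h_r(s)=\max_t\{W(t)-r(t-s)^2\}$ is distributed as $r^{-1/3}h(r^{2/3}s)$. It is convex in $r$, with derivative $-U(s)^2$ at $r=1$, and convexity justifies differentiation under the expectation. Differentiating $\E h_r(0)$ gives $\E h(0)=3\E V^2$, hence $\E\zeta=\mu$. Differentiating $\int_0^A\E h_r^2\,ds=r^{-4/3}\int_0^{r^{2/3}A}\Phi\,ds$ gives
\begin{equation}\label{scal}
3\int_0^A\E[hU^2]\,ds=2\int_0^A\Phi\,ds-A\Phi(A).
\end{equation}
If $\Phi(s)-s$ has a finite limit $K$, then (\ref{esq}), (\ref{path}) and (\ref{scal}) yield $\E\zeta^2-2b=(K-\E V^4)/3$. It remains to prove that $K=\frac{15}7\E V^4$.

\textit{Step 3: the value of $K$.} We extend the method used for the first moment of the maximum by \cite{ds} and \cite{jlm}. Let $\Ai$ be the Airy function, and write
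$$\langle\phi\rangle=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{\phi(z)}{\Ai(z)^2}\,dz.$$
By Theorem 1.1 and Table 1 of \cite{janson}, $\langle1\rangle=1$ and $\E V^4=\frac7{15}2^{-4/3}\langle z^2\rangle$.

Let $h^+(s)$ be defined as $h(s)$, with the maximum restricted to $t\ge0$. The two differ with probability $P(V<-s)$, which decreases faster than any power of $s$, so $\E h^+(s)^2-\Phi(s)\to0$. By Corollary 3.1 of \cite{g89}, the density of $h^+(s)$ at $y>-s^2$ is $e^{4s^3/3+2sy}\int\chi_{y+s^2}(t+s)\psi(t)\,dt$, where $\chi_a\ge0$ and
$$
\int e^{-i\tau t}\chi_a(t)\,dt=\frac{\Ai(2^{-1/3}i\tau+4^{1/3}a)}{\Ai(2^{-1/3}i\tau)},\qquad\int e^{i\tau t}\psi(t)\,dt=\frac{2^{1/3}}{\Ai(2^{-1/3}i\tau)}.
$$
By Fourier inversion, this density equals $4^{1/3}e^{4s^3/3+2sy}\langle e^{2^{1/3}sz}\Ai(z+4^{1/3}(y+s^2))\rangle$. Therefore, for complex $|\theta|\le1$, $s\geq1$ and $k=4^{-1/3}(2s+\theta)$,
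$$
\E e^{\theta h^+(s)}=e^{-2s^3/3-\theta s^2}\Big\langle e^{-4^{-1/3}\theta z}\int_0^\infty e^{k(z+w)}\Ai(z+w)\,dw\Big\rangle.
$$
Fubini's theorem applies because $\chi_a\ge0$ implies $|\Ai(z+w)|\le|\Ai(z)|\Ai(w)/\Ai(0)$. Since $\int_{\mathbb R}e^{k\xi}\Ai(\xi)\,d\xi=e^{k^3/3}$, the inner integral equals
$$e^{k^3/3}-\int_{-\infty}^0e^{k\xi}\Ai(\xi)\,d\xi-\int_0^ze^{k\xi}\Ai(\xi)\,d\xi.$$
The last two terms contribute $O(1)$ to the bracket, uniformly in $s$ and $\theta$. Indeed, $\Ai$ is bounded on the real line, while on the imaginary axis $|e^{k\xi}|\le e^{|\xi|}$ and $|\Ai(z)|$ grows as $|z|^{-1/4}\exp(\sqrt2|z|^{3/2}/3)$. Expanding $k^3/3$, we find
$$
\E e^{\theta h^+(s)}=e^{s\theta^2/2+\theta^3/12}\big\langle e^{-4^{-1/3}\theta z}\big\rangle+O(e^{-2s^3/3+s^2}).
$$
By Cauchy's estimates, we may differentiate twice at $\theta=0$. This gives $K=2^{-4/3}\langle z^2\rangle=\frac{15}7\E V^4$.
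\end{proof}

\subsection{The distance from the convex minorant}
We first replace $Z_n$ with its deterministic counterpart. Let $\U_n$ be the empirical CDF of the uniform variables $F(X_i)$, let $\alpha(u)=\U_n(u)-u$, and let
$$z(u)=\int_0^{F^{-1}(u)}S^\gamma(y)\,dy=\int_0^ue^{-\ell(s)}ds.$$
For $0<u\le p$, the rescaled distance between the curve $(z,\U_n)$ and its GCM is
\begin{equation}\label{gap}
g(u)=n^{2/3}\sup_{v_1\le u\le v_2,\ v_1<v_2}\Big\{\U_n(u)-\U_n(v_1)-\frac{z(u)-z(v_1)}{z(v_2)-z(v_1)}\big(\U_n(v_2)-\U_n(v_1)\big)\Big\}.
\end{equation}
Under stronger conditions, the limits of its moments are known \citep{kl08,lm}, and the localisation argument below is a standard one. What we need in addition is part 3).

\begin{lemma}\label{moments}
Assume (A), and let $u\ne u'$ be points of $(0,p]$ at which $\ell$ is differentiable. Then:
\begin{enumerate}
\item $\E g(v)^2$ and $n^{-1/3}\Cov(N,g(v))$ are bounded uniformly in $n$ and $v\in(0,p]$;
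\item $\E g(u)\to\sigma(u)\mu$, $\E g(u)^2\to\sigma(u)^2\E\zeta^2$ and $\Cov(g(u),g(u'))\to0$;
\item $n^{-1/3}\Cov(N,g(u))$ tends to $\sigma(p)^2b$ if $u=p$, and to 0 if $u<p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $p_2\in(p,p_1)$. For $w\in(0,p_2]$ and $v\in(0,1)$,
\begin{equation}\label{drift}
\U_n(v)-\U_n(w)-e^{\ell(w)}(z(v)-z(w))=\alpha(v)-\alpha(w)+\int_w^v(1-e^{\ell(w)-\ell(s)})\,ds.
\end{equation}
By (A) and the monotonicity of $\ell$, the integral is at least $c_0(v-w)^2$, for some $c_0>0$ independent of $v$ and $w$. Let $T\ge1$ and $h=Tn^{-1/3}/3$. By Lemma \ref{local}, the probability that $|\alpha(v)-\alpha(w)|>c_0(v-w)^2/2$ for some $v$ with $|v-w|\ge h$ is at most
$$C_m\sum_{i\ge0}\frac{(n2^ih)^{m/2}}{(n4^ih^2)^m}\le C_mT^{-3m/2}.$$
Outside this event, the supporting line of slope $e^{\ell(w)}$ touches the closure of the curve within distance $h$ of $w$.

For any $u\in(0,p]$, let $g_T(u)$ be defined as in (\ref{gap}), with $v_1,v_2$ restricted to lie within distance $3h$ of $u$. If the above contact occurs for $w=u-h$ and for $w=u+h$, then $g(u)=g_T(u)$; the first condition is not needed when $u\le h$. Hence $P(g(u)\ne g_T(u))\le C_mT^{-m}$ for every $m$, provided that $h\le p_2-p$. The bound extends to all $T\geq 1$, because this probability decreases with $T$ and vanishes for $T\ge n^{1/3}$.

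Since $z$ is concave, $n^{-2/3}g_T(u)$ is at most the oscillation of $\alpha$ on the window, so $\|g_T(u)\|_m\le C_m\sqrt T$. By H\"older's inequality, $\|g_{2T}(u)-g_T(u)\|_2\le CT^{-2}$. This difference depends on an interval with expected count at most $4Tn^{2/3}$. Applying Lemma \ref{local} and summing over $T,2T,4T,\ldots$, we obtain, uniformly in $n$ and $u$,
\begin{equation}\label{tail}
\|g(u)-g_T(u)\|_2\le CT^{-2},\qquad n^{-1/3}|\Cov(N,g(u)-g_T(u))|\le CT^{-3/2}.
\end{equation}
Taking $T=1$, and applying Lemma \ref{local} to $g_1(u)$, proves part 1).

Now fix $T$, and let $\ell$ be differentiable at $u$. Take $w=u$ and $v=u+tn^{-1/3}$, for $|t|\le T$. Then $n^{2/3}(\alpha(v)-\alpha(u))$ converges to a Brownian motion, which we denote by $-W(t)$. Moreover, $n^{1/3}e^{\ell(u)}(z(v)-z(u))\to t$, and $n^{2/3}$ times the integral in (\ref{drift}) tends to $\ell'(u)t^2/2$, uniformly. Therefore $g_T(u)$ converges, with its moments, to the value $\zeta_T$ at 0 of the LCM of $W(t)-\ell'(u)t^2/2$ on $[-T,T]$. The limits at $u$ and $u'$ are independent. As $T\to\infty$, $\zeta_T$ increases to a variable $\zeta_\infty$ distributed as $\sigma(u)\zeta$. Together with (\ref{tail}), this gives part 2).

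Finally, in Lemma \ref{local} we have $\pi\to p$, so
$$
n^{-1/3}\Cov(N,g_T(u))\longrightarrow\begin{cases}\E[(qW(-T)+pW(T))\zeta_T]&u=p,\\ q\,\E[(W(-T)-W(T))\zeta_T]&u<p.\end{cases}
$$
By time reversal, these limits equal $\E[W(T)\zeta_T]$ and 0. By (\ref{tail}) and Fatou's lemma, $\|\zeta_\infty-\zeta_T\|_2\le CT^{-2}$. Hence $\E[W(T)\zeta_T]$ has the same limit as $\E[W(T)\zeta_\infty]$, which is $\sigma(p)^2b$ by Brownian scaling. Part 3) follows from (\ref{tail}).
\end{proof}

\subsection{The second-order term}
We can now establish the main result of this section.

\begin{theorem}\label{main}
Under (A) and (B), for $\gamma\in\{0,1,2\}$ and $\iota\in\{0,1\}$,
$$
\lim_{n\to\infty}n^{4/3}\{\MSE(\widetilde\F_n(x))-\MSE(\F_n(x))\}=\sigma(p)^2\{\kappa-\mu^2\rho(2-\rho)\}.
$$
The limit is negative if and only if $|\rho-1|<(1-\kappa/\mu^2)^{1/2}\approx0.8542$.
\end{theorem}
\begin{proof}
Put $\delta=n^{-1/3}\log n$. Let $E_n$ be the event that
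$$|\alpha(v)-\alpha(u)|\le C\Big(\sqrt{|v-u|\frac{\log n}n}+\frac{\log n}n\Big)\quad\text{for all }u,v\in[0,1],$$
and that, if $\gamma\ge1$, $X_{(n)}\le n^{\gamma-\eta}$. For large $C$ and small $\eta>0$, we have $P(E_n^c)=o(n^{-4/3})$. This follows from Bernstein's inequality on a grid of mesh $1/n$, together with (B) if $\gamma=2$ and the existence of all moments if $\gamma=1$. In Steps 1--3 we work on $E_n$, with $n$ large, and all bounds are deterministic. Let
$$
R(u)=\Big(\frac{1-\U_n(u)}{1-u}\Big)^\gamma,\qquad z_n(u)=Z_n(F^{-1}(u))=\int_0^ue^{-\ell}R\,ds,\qquad H=Q_n\circ z_n,\qquad D=\U_n-H.
$$

\textit{Step 1: contact points.} We claim that, for $w\le p_2$, $v\le F(X_{(n)})$ and $|v-w|\ge\delta$,
\begin{equation}\label{contact}
\U_n(v)-\U_n(w)-e^{\ell(w)}(z_n(v)-z_n(w))\ge c_0\delta^2/2.
\end{equation}
Fix $p_3\in(p_2,1)$. On $[0,p_3]$ we have $R=1+o(\delta)$. Replacing $z$ with $z_n$ changes the integrand in (\ref{drift}) into $R(1-e^{\ell(w)-\ell})+1-R$. Moreover, $|\alpha(v)-\alpha(w)|=o((v-w)^2)$. Thus the left side of (\ref{contact}) is at least $c_0(v-w)^2/2$ when $v\le p_3$. For $v>p_3$, the inequality $\Sn\le2S+Cn^{-1}\log n$ and the bound on $X_{(n)}$ (or simply $z_n=z$, if $\gamma=0$) give
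$$e^{\ell(w)}(z_n(v)-z_n(p_3))\le8e^{\ell(w)}(z(v)-z(p_3))+o(1)\le8(1-p_3)+o(1).$$
The left side of (\ref{contact}) is then at least $c_0(p_3-p_2)^2/2-8(1-p_3)-o(1)$. Choosing $p_3$ close to 1 proves the claim.

The polygon which defines $Q_n$ is within $1/n$ of the curve $(z_n,\U_n)$. Hence, for every $w\le p_2$, its supporting line of slope $e^{\ell(w)}$ touches it within distance $\delta$ of $w$. By (\ref{drift}), the same is true for the curve $(z,\U_n)$.

\textit{Step 2: two approximations.} By Step 1, for $u\le p$, both $n^{-2/3}g(u)$ and, up to $O(1/n)$, $D(u)$ are suprema as in (\ref{gap}) over $v_1,v_2$ within distance $3\delta$ of $u$. The first is computed with $z$ and the second with $z_n$. On this window, the oscillations of $\alpha$ and $R$ are $O(\delta^2)$. So the ratios in (\ref{gap}) differ by $O(\delta^2)$, and they multiply an increment which is $O(\delta)$. It follows that, uniformly on $(0,p]$,
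\begin{equation}\label{approx}
D=n^{-2/3}g+O(\delta^3),\qquad D=O(\delta^2),\qquad H(u)-u=O(\delta).
\end{equation}
Step 1 also shows that the slope of $Q_n$ at $z_n(u)$ is at least $e^{\ell(u-\delta)}$, for $\delta<u\le p$. Therefore, almost everywhere,
$$H'(u)\ge e^{\ell(u-\delta)-\ell(u)}R(u)\ge1-\{\ell(u)-\ell(u-\delta)\}-\delta.$$
Integrating over $[2\delta,p]$ gives $\int_0^p(1-H')_+\,du\le3\delta+\delta\{\ell(p)-\ell(\delta)\}$. Since $\delta e^{-\ell(\delta)}\le z(p)$, this is $O(\delta\log n)$. As $H(p)-p=O(\delta)$, we conclude that
\begin{equation}\label{tv}
\int_0^p|H'-1|\,du=O(\delta\log n).
\end{equation}

\textit{Step 3: expansion of the estimator.} By the chain rule, $G^{-1}(\widetilde\F_n(x))=\int_0^p(1-\U_n)^{-\gamma}dH$, whereas $G^{-1}(H(p))=\int_0^p(1-H)^{-\gamma}dH$. Using (\ref{approx}) and (\ref{tv}),
$$
G^{-1}(\widetilde\F_n(x))-G^{-1}(H(p))=\gamma\int_0^p\frac{D(u)}{(1-u)^{\gamma+1}}\,du+O(\delta^3\log n).
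$$
Between these two arguments, the derivative of $G$ is $q^\gamma+O(\delta)$. Since $H(p)=N/n-D(p)$, we obtain
\begin{equation}\label{expansion}
n\widetilde\F_n(x)=N-n^{1/3}\{g(p)-J_n\}+O(\log^4n),\qquad J_n=\gamma q^\gamma\int_0^p\frac{g(u)}{(1-u)^{\gamma+1}}\,du.
\end{equation}

\textit{Step 4: the risk.} The remainder in (\ref{expansion}) changes $\Delta_n$ by $O(\sqrt n\log^4n)=o(n^{2/3})$. Since $0\le n^{-2/3}g\le1$ always, the event $E_n^c$ contributes $O(n^2P(E_n^c))=o(n^{2/3})$. So, by (\ref{excess}),
$$n^{-2/3}\Delta_n(\widetilde\F_n(x))=\E(g(p)-J_n)^2-2n^{-1/3}\Cov(N,g(p)-J_n)+o(1).$$
Lemma \ref{moments} and dominated convergence give $\E J_n\to\mu\rho\sigma(p)$, $\Var J_n\to0$ and $n^{-1/3}\Cov(N,J_n)\to0$. The right side therefore tends to $\sigma(p)^2\{\E\zeta^2-2\mu^2\rho+\mu^2\rho^2-2b\}$, and Lemma \ref{brown} completes the proof.
\end{proof}

Expansion (\ref{expansion}) explains the result. Taking the GCM reduces the variance, but it introduces the bias $-\mu\sigma(p)n^{-2/3}$, whose square exceeds the reduction by $\kappa\sigma(p)^2n^{-4/3}$. For $\gamma>0$, the return from the total time on test scale adds the term $J_n$, which is asymptotically deterministic and removes a fraction $\rho$ of this bias. Grenander's estimator has no such term.

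\begin{corollary}\label{gren}
Let $F$ be concave on $[0,\infty)$, with a density $f$ which is positive and has a continuous, negative derivative near $x>0$. If $\widehat\F_n$ is the LCM of $\F_n$, then
$$
\lim_{n\to\infty}n^{4/3}\{\MSE(\widehat\F_n(x))-\MSE(\F_n(x))\}=\frac8{21}\E V^4\Big(\frac{2f(x)^2}{|f'(x)|}\Big)^{2/3}>0.
$$
\end{corollary}
\begin{proof}
The variables $-X_i$ have an increasing density. Define $p$, $\ell$ and $g$ for this reflected sample at the point $-x$, with $\gamma=0$ and with $z$ any primitive of $e^{-\ell}$. Then $\widehat\F_n(x)-\F_n(x)=n^{-2/3}g(p)$ almost surely, and $\ell'(p)=|f'(x)|/f(x)^2$. For $u=p$, the proof of Lemma \ref{moments} uses (\ref{drift}) only for $w$ near $p$, so it requires the growth condition in (A) only near $p$. The result follows from (\ref{excess}) and Lemma \ref{brown}.
\end{proof}

\subsection{Examples}
Consider the IOR estimator and the log-logistic distribution $F(x)=1/(1+x^{-a})$, with $a>7/6$. Here $\ell'(u)=(1-1/a)/(u(1-u))$, so
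$$\rho=2p^{-1/3}q^{5/3}\int_0^pu^{1/3}(1-u)^{-8/3}du,$$
whatever the value of $a$. Chebyshev's integral inequality and the bound $u\le p$ show that $\rho/(1-q^{5/3})\in[\frac9{10},\frac65]$. Therefore, for large $n$, the IOR estimator is better than $\F_n$ at every quantile of order $p\ge0.11$, and worse at every quantile of order $p\le0.07$. Similarly, for the IHR estimator and a Weibull distribution with shape $a>1$, we find $\rho/(1-q^{2/3})\in[\frac98,\frac32]$. This estimator is eventually better for $p\ge0.19$ and worse for $p\le0.14$.

The loss in the left tail is not specific to these models. Let $I(u)=\int_0^u\sigma$. If $\rho$ were bounded away from zero almost everywhere near the origin, we would have $I'\le CI$ there, and Gronwall's inequality would give $I=0$, which is impossible. Hence, under (A) and (B), there are always quantiles at which $\widetilde\F_n$ is eventually worse than $\F_n$. Note that these conclusions are asymptotic. The relative difference between the MSEs is of order $n^{-1/3}$, and further terms may matter for the sample sizes $n\le100$ simulated by \cite{lao}.

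\section{Improvement over the whole IOR class}
Theorem \ref{main}, like the results on kernel estimators mentioned in the Introduction, concerns a fixed distribution which satisfies additional conditions. We now assume only that $F$ is IOR, so $\lambda=f/S^2$ is increasing on $\{S>0\}$. The odds rate may have jumps and flat parts, no moment is required, and the support may be any interval.

\subsection{Admissibility of $\F_n(x)$}
The first result shows that a uniform improvement is impossible, even within the IHR class. The proof combines the classic Bayesian argument for a binomial proportion with Gaussian quadrature.

\begin{theorem}\label{adm}
Let $n\ge1$ and $x>0$. If $\Delta_n(\widehat p)\le0$ for every IHR distribution on $[0,\infty)$, then $\widehat p=\F_n(x)$ almost everywhere on $[0,\infty)^n$. In particular, $\F_n(x)$ is admissible for IHR and for IOR lifetime distributions.
\end{theorem}
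\begin{proof}
Consider the density equal to $p/x$ on $[0,x]$ and to $qae^{-a(y-x)}$ for $y>x$. It is IHR if $p=1$ or $a\ge p/(qx)$. The cases $p=0$ and $p=1$ show that $g=N-n\widehat p$ vanishes almost everywhere on $\{N=0\}$ and $\{N=n\}$.

Let $p_1,\ldots,p_n$ be the Gauss--Legendre nodes in $(0,1)$, and fix $a$ so large that all the corresponding distributions are IHR. The conditional moments $m_j=\E(g\mid N=j)$ and $s_j=\E(g^2\mid N=j)$ are finite and do not depend on $p$. By (\ref{excess}),
$$
\frac{\Delta_n(\widehat p)}{pq}=\sum_{j=1}^{n-1}\binom njp^{j-1}q^{n-j-1}\{s_j-2(j-np)m_j\}.
$$
This polynomial has degree less than $n$ and is non-positive at the nodes. As the quadrature weights are positive, its integral over $[0,1]$ is non-positive. But $\int_0^1p^{j-1}q^{n-j-1}(j-np)\,dp=0$, so every $s_j$ is zero.
\end{proof}

\subsection{An estimator based on midpoint convexity}
Although some loss is unavoidable, it can be made negligible compared with the gain. Consider the power mean
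$$\varphi(u,v)=\Big(\frac{u^{-2}+v^{-2}}2\Big)^{-1/2},\qquad\varphi(u,0)=0.$$
If $F$ is IOR, then $1/S^2$ is convex, so $S(x)\ge\varphi(S(x-t),S(x+t))$ for every $t\ge0$. We correct $\F_n(x)$ by one half of the largest empirical violation of this inequality:
$$
\F_n^*(x)=1-\frac12\Big\{\Sn(x)+\sup_{t\ge0}\varphi\big(\Sn(x-t),\Sn(x+t)\big)\Big\}.
$$
Since $\varphi$ is continuous and increasing in both arguments, $\F_n^*$ is a CDF. It is location and scale equivariant, and it can be computed at $x$ by sorting the distances $|X_i-x|$.

To describe its gain, let $\nu=nq$ and
$$k(t)=n\{F(x+t)-F(x-t)\},\qquad d(t)=n\{S(x)-\varphi(S(x-t),S(x+t))\}.$$
For $0<p<1$, define
$$\Gamma_n(F,x)=\sup\{k(t):k(t)\le\nu/2,\ d(t)^2\le k(t)\},$$
and set $\Gamma_n=0$ otherwise. This is the expected number of observations in the largest window on which the slack in the inequality is hidden by sampling noise.

\begin{theorem}\label{uniform}
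There are absolute constants $c,C>0$ such that, for every $n$, every IOR distribution $F$ and every $x$,
$$
\MSE(\F_n^*(x))\le\MSE(\F_n(x))+\frac{C-c\,\Gamma_n(F,x)}{n^2}.
$$
Moreover, $\Gamma_n(F,x)$ is of exact order $n^{2/3}$ if $0<p<1$ and $\lambda$ is differentiable at $x$. Consequently, for every IOR distribution $F$ and $F$-almost every $x$,
$$\limsup_{n\to\infty}n^{4/3}\{\MSE(\F_n^*(x))-\MSE(\F_n(x))\}<0.$$
\end{theorem}
\begin{proof}
Let $r=n-N$, and let $N_t^-$ and $N_t^+$ count the observations in $(x-t,x]$ and $(x,x+t]$. Put $Y_t=\varphi(r+N_t^-,r-N_t^+)-r$ and $M=\sup_tY_t$. Then $n\F_n^*(x)=N-M/2$, so
$$\Delta:=\Delta_n(\F_n^*(x))=\tfrac14\E M^2-\Cov(N,M).$$
If $p\in\{0,1\}$, then $M=0$. In general $0\le M\le r$, because $\varphi(u,v)\le\sqrt2v$. Thus both $\Delta$ and $\Gamma=\Gamma_n(F,x)$ are bounded when $\nu\le7200$, and we may assume that $0<p<1$ and $\nu>7200$. In Steps 1--4, all constants are absolute.

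\textit{Step 1: the drift.} Write $u=nS(x-t)$ and $v=nS(x+t)$. The partial derivatives of $\varphi$ are $\varphi_1=\varphi^3/(2u^3)$ and $\varphi_2=\varphi^3/(2v^3)\in[\frac12,\sqrt2]$. Hence, as long as $v>0$,
$$
d'(t)=\varphi_2\,nf(x+t)\{1-\omega(t)\},\qquad\omega(t)=\frac{\lambda(x-t)}{\lambda(x+t)}\,\frac vu.
$$
By the IOR property, $\omega$ is decreasing and $\omega\le v/u$. In particular, $d$ is increasing on $[0,\infty)$. Define $t^*$ by $k(t^*)=\nu/2$. On $[0,t^*]$ we have $u\le2v$, so $f(x-t)\le4f(x+t)$ and
\begin{equation}\label{dprime}
\tfrac1{10}(1-\omega)k'\le d'\le\sqrt2(1-\omega)k'.
\end{equation}
Since $1-\omega$ is increasing and at least $k/u\geq 2k/(3\nu)$, it follows that
\begin{equation}\label{dlow}
d(t)\ge\frac{k(t)^2}{30\nu},\qquad\frac{d(t)}{k(t)}\ge\frac1{15}\frac{d(s)}{k(s)},\qquad0<s\le t\le t^*.
\end{equation}
Consequently $\frac12\le\Gamma\le(30\nu)^{2/3}<\nu/2$, and $d=\sqrt\Gamma$ at the point where $k=\Gamma$. For $j\ge0$, let $t_j$ be the largest $t\le t^*$ with $d(t)\le2^j\sqrt\Gamma$, and let $J$ be the first index with $t_J=t^*$. Put $k_j=k(t_j)$ and $\Omega_j=\Omega((x-t_j,x+t_j])$. By (\ref{dlow}) and Lemma \ref{local},
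$$\Gamma\le k_j\le15\cdot2^j\Gamma,\qquad\|\Omega_j\|_m\le C_m\sqrt{k_j}.$$

\textit{Step 2: large windows.} Let $\eta=1/500$, and let $E$ be the event that $|\Sn/S-1|\le\eta$ on $(-\infty,x]$ and $\Omega((x,\infty))\le\eta\nu$. The ratio $\Sn(y)/S(y)$ is a martingale in $y$, so Doob's inequality and Lemma \ref{local} give $P(E^c)\le C_m\nu^{-m}$ for every $m$. For $t\ge t^*$ we have $d(t)\ge\nu/120$. As $\varphi$ is homogeneous and $\varphi_2\le\sqrt2$, on $E$ we obtain
$$Y_t\le(1+\eta)\Big(\nu-\frac\nu{120}\Big)+\sqrt2\eta\nu-(1-\eta)\nu<0,\qquad t\ge t^*.$$

\textit{Step 3: linearisation.} We can write
$$\varphi(A+k/2,A-k/2)=A-\Pi(A,k),\qquad\Pi(A,k)=A\Big(1-\frac{1-s^2}{\sqrt{1+s^2}}\Big),\qquad s=\frac k{2A}\in[0,1],$$
where $|\partial_k\Pi|\le Cs$ and $|\partial_A\Pi|\le Cs^2$. Let $\xi_t$ be the centred version of $(N_t^--N_t^+)/2$. Then
$$Y_t=\xi_t-d(t)+e_t,$$
where $e_t$ is the difference between the values of $\Pi$ at the expected and at the observed counts. Along the segment joining these two arguments, $s$ is monotone. Therefore $\bar e_j=\mathbf 1_E\sup_{t\le t_j}|e_t|$ satisfies
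$$
\bar e_j\le C\frac{k_j+\Omega_j}\nu\Omega_j+C\Big(\frac{k_j+\Omega_j}\nu\Big)^2(|r-\nu|+\Omega_j),\qquad\|\bar e_j\|_m\le C_m\frac{k_j^{3/2}}\nu\le C_m\sqrt{k_j}.
$$
For $j\ge1$, the event $A_j=\{\Omega_j+\bar e_j\ge2^{j-1}\sqrt\Gamma\}$ thus has probability at most $C_m2^{-jm}$, for every $m$. On $(t_{j-1},t_j]$, the process $\xi_t-d(t)$ is negative outside $A_j$, and so is $Y_t$ on $E\setminus A_j$.

Let $M_j=\sup_{t\le t_j}\{\xi_t-d(t)\}$, so that $0\le M_j\le\Omega_j$. We have shown that
$$
0\le M_j-M_{j-1}\le\Omega_j\mathbf 1_{A_j},\qquad|M-M_J|\le\bar e_0+\sum_{j=1}^J\bar e_j\mathbf 1_{A_j}+(r+\Omega_J)\mathbf 1_{E^c}.
$$
By H\"older's inequality, $\|M_j-M_{j-1}\|_2\le C4^{-j}\sqrt\Gamma$ and $\|M-M_J\|_2\le C\Gamma^{3/2}/\nu\leq C$. Lemma \ref{local} gives $|\Cov(N,M_j-M_{j-1})|\le C2^{-j}\Gamma$. Since $\Var N\le\nu$, we also have $|\Cov(N,M-M_J)|\le C\Gamma^{3/2}\nu^{-1/2}\le C\Gamma^{3/4}$. Hence, for every $j\ge0$,
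\begin{equation}\label{reduced}
\Delta\le\tfrac14\E M_j^2-\Cov(N,M_j)+C(2^{-j}\Gamma+\Gamma^{3/4}).
\end{equation}
Taking $j=0$ shows that $\Delta\le C\Gamma$.

\textit{Step 4: the gain.} Consider any sequence of triples $(n,F,x)$ along which $\Gamma\to\infty$, and fix $j$. We reparametrise $[0,t_j]$ by $s=k(t)/\Gamma\in[0,s_j]$, where $1\le s_j\le15\cdot2^j$, and we put $a(s)=2d(t)/\sqrt\Gamma$. Then $a$ is continuous and non-negative, with $a(0)=0$ and $a(1)=2$.

At the expected counts, $0\leq\Pi\le Ck^2/\nu\le Cd$ by (\ref{dlow}). So $|\E(N_t^--N_t^+)|=2|\Pi-d|\le C2^j\sqrt\Gamma$, and both $\E N_t^-/\Gamma$ and $\E N_t^+/\Gamma$ equal $s/2+o(1)$, uniformly. Also $k_j/n\to0$. Therefore the centred versions of $(N_t^--N_t^+)/\sqrt\Gamma$ and $(N_t^-+N_t^+)/\sqrt\Gamma$ can be coupled with independent standard Brownian motions $B$ and $B'$, with a uniform error that tends to 0 in $L_2$. Let
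$$m=\max_{s\le s_j}\{B(s)-a(s)\}.$$
This functional of $B$ is 1-Lipschitz for every $a$, so no convergence of $a$ is needed. In Lemma \ref{local} we write $(1-\pi)N^--\pi N^+=\frac12(N^--N^+)+(\frac12-\pi)(N^-+N^+)$. Since $B'$ is independent of $m$, we obtain
$$\E M_j^2/\Gamma=\tfrac14\E m^2+o(1),\qquad\Cov(N,M_j)/\Gamma=\tfrac14\E[B(s_j)m]+o(1).$$
We now argue as in the proof of Doob's maximal inequality. Let $\tau_y$ be the first time at which $B-a$ reaches $y>0$. Then $B(\tau_y)\ge y$, and optional stopping yields
$$
\E[B(s_j)m]=\int_0^\infty\E[B(\tau_y)\mathbf 1_{\tau_y\le s_j}]\,dy\ge\int_0^\infty yP(m\ge y)\,dy=\tfrac12\E m^2.
$$
Moreover $m\ge(B(1)-2)_+$. Substituting in (\ref{reduced}), and then letting $j\to\infty$, we find
$$\limsup\Delta/\Gamma\le-\tfrac1{16}\E(B(1)-2)_+^2=:-2c.$$
As the sequence was arbitrary, there is an absolute constant $\Gamma_0$ such that $\Delta\le-c\Gamma$ whenever $\Gamma\ge\Gamma_0$. Together with $\Delta\le C\Gamma$, this proves the first statement.

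\textit{Step 5: the order of $\Gamma$.} We already know that $\Gamma\le(30n)^{2/3}$. If $\lambda$ is differentiable at $x$, then $1-\omega(t)=O(t)$. By (\ref{dprime}), $d(t)=O(k(t)^2/n)$ for small $t$, so $\Gamma$ is at least a positive multiple of $n^{2/3}$. Finally, a monotone function is differentiable almost everywhere.
\end{proof}

In terms of deficiency, at any fixed quantile $\F_n^*$ never costs more than a bounded number of observations, and at almost every quantile it saves a number of order $n^{2/3}$. The theorem applies in particular to IHR and log-concave distributions and, after a change of sign, to concave CDFs. The proof does not provide useful numerical values of $c$ and $C$. Note also that $\F_n^*$ is not itself IOR, and we do not know whether an IOR-valued estimator can satisfy the same bound.

\subsection{Optimality and the role of the shape constraint}
Our last result shows that the gain in Theorem \ref{uniform} has the best possible order, and that it is due to shape. It uses the differential inequality method of \cite{hl51}.

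\begin{theorem}\label{lower}
Let $x>0$, and let $\widehat p_n$ be any sequence of estimators of $F(x)$.
\begin{enumerate}
\item Let $F$ be IOR and satisfy (A). For all large $n$, there is an IOR distribution, with density $f\cdot(1+O(n^{-1/3}))$ and with $\Gamma_n$ of order $n^{2/3}$, under which $\Delta_n(\widehat p_n)\ge-49n^{2/3}$.
\item Suppose that $\Delta_n(\widehat p_n)\le K$ for all $n$ and all absolutely continuous lifetime distributions. Then $\Delta_n(\widehat p_n)\ge-C_Kn^{5/8}$ under every such distribution. In particular, the gain in MSE is $o(n^{-4/3})$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $0<p<1$ and that the risk under $F$ is finite. Let $F_\theta$ have density proportional to $f(y)\exp(\theta\mathbf 1_{y\le x})$. Put $g=N-n\widehat p_n$ and $\beta(\theta)=\E_\theta g$. Then $\beta'=\Cov_\theta(N,g)$, so under $F_\theta$
\begin{equation}\label{ode}
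\Delta_n(\widehat p_n)=\E_\theta g^2-2\beta'(\theta)\ge\beta(\theta)^2-2\beta'(\theta).
\end{equation}

For part 1), let $h=n^{-1/3}$ and $\theta\in[-h,0]$. To the left of $x$, the density is multiplied by some $a=1-O(h)$. In terms of $u=F(y)$, the logarithm of the odds rate becomes $\ell(u)+\log a+2\log\frac{1-u}{1-au}$. The last term has derivative $O(h)$, so by (A) the sum is increasing for large $n$. At $x$ the odds rate jumps by the factor $e^{-\theta}\geq1$, and to the right of $x$ it is a constant multiple of $\lambda$. Thus $F_\theta$ is IOR. For this distribution $1-\omega(t)=O(t+h)$, so $\Gamma_n$ is of order $n^{2/3}$, as in Step 5 above.

Let $A=7/h$. If $\Delta_n<-A^2$ throughout $[-h,0]$, then (\ref{ode}) implies that the derivative of $\arctan(\beta/A)$ exceeds $A/2$. This function would increase by more than $7/2$, which is impossible.

For part 2), we have $2\beta'\ge\beta^2-K$ on the whole real line. Hence $|\beta|\le\sqrt K$, since otherwise $\beta$ would explode at a finite value of $\theta$. Integrating (\ref{ode}) over an interval $I$ gives $\int_I\E_\theta g^2d\theta\le K|I|+4\sqrt K$. With $h=n^{-1/2}$, it follows that $\E_\theta g^2\le C_K\sqrt n$ at some point of $[-2h,-h]$ and at some point of $[h,2h]$. The function $(q+pe^\theta)^n\E_\theta g^2$ is log-convex, and the second derivative of $\log(q+pe^\theta)$ is at most $1/4$. So the same bound holds on $[-h,h]$, with a larger constant. On this interval,
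$$|\beta''(\theta)|=\big|\Cov_\theta\big((N-\E_\theta N)^2,g\big)\big|\le C_Kn^{5/4}.$$
Taylor's formula with step $n^{-5/8}$, together with $|\beta|\le\sqrt K$, now gives $|\beta'(0)|\le C_Kn^{5/8}$. The result follows from (\ref{ode}).
\end{proof}

Part 2) answers the question of shape versus smoothness. Any method which gains order $n^{-4/3}$ at a single distribution, as kernel smoothing does, must lose more than any multiple of $n^{-2}$ at some others. By Theorem \ref{uniform}, all such losses can be confined to distributions outside the IOR class.

\end{document}
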